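\documentclass{amsart}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{pro}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\inv}{^{\langle -1\rangle}}

\title{Residues, a time shift and the alternating star cumulants of the free unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Demni's formula for the Taylor coefficients of the inverse characteristic map governing the alternating star cumulants of the free unitary Brownian motion, with one misprinted constant corrected. The proof writes each coefficient as a residue, in which a Laplace integral acts as a shift of time. Next, we compress by a free projection and use the known distribution of the free Jacobi process to obtain closed formulas for the alternating cumulants of even and of odd lengths, without solving a partial differential equation. The same residues yield the expansions of the $R$- and $S$-transforms of the free Jacobi process associated with a single projection of trace $1/2$ (the former through $z/(1+R(z))$), and those of the Schur function of the free unitary Brownian motion and of its first iterate.
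\end{abstract}

\maketitle

\section{Introduction}
The free unitary Brownian motion $(u_t)_{t \geq 0}$ was constructed by Biane (\cite{Bia}) as the large-size limit of the Brownian motion on the unitary group. It lives in a von Neumann algebra $\mathscr{A}$ with a tracial state $\phi$, and the spectral distribution $\nu_t$ of $u_t$ is determined by
\begin{equation}\label{Mom}
\phi(u_t^k) = \phi(u_t^{-k}) = \frac{e^{-kt/2}}{k}L_{k-1}^{(1)}(kt), \quad k \geq 1,
\end{equation}
where $L_m^{(\alpha)}$ denotes a Laguerre polynomial. Every joint moment of $u_t$ and $u_t^{\star}$ reduces to \eqref{Mom}, but their joint free cumulants, called star cumulants, are much harder to compute. The alternating ones of even length stand out, since all the others tend to zero as $t \rightarrow \infty$ (\cite{NS}, Lecture 15).

Demni, Guay-Paquet and Nica proved in \cite{DGPN} that the generating series of these alternating cumulants solves an equation of Burgers type. By the method of characteristics, they expressed its square through the local inverse of an explicit map $\chi_t$. The main result of \cite{Dem17}, Proposition 3.1 there, computes the Taylor coefficients of this inverse as binomial sums of integrals of the moments \eqref{Mom}. Its proof, the only one we know of, starts from Lagrange inversion formula and multiplies two Taylor series. One of them is a double Laguerre series, derived in \cite{Dem16} from a generating function of Charlier polynomials. The resulting sums are reordered, and the inner one is then summed by means of a Gamma integral, the differentiation rule for Laguerre polynomials and Taylor's formula. The same paper relates the alternating cumulants of odd length to those of even length. It also obtains expansions for the free Jacobi process and for the Schur function of $\nu_t$, relying on a Laguerre generating series due to Cohen (\cite{Coh}).

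In this paper, we prove the main result of \cite{Dem17} in a few lines (Theorem \ref{Main}; one constant is corrected, see Remark \ref{Compare}). We keep Lagrange's formula in its residue form. The moments \eqref{Mom} are the residues of the negative powers of
\begin{equation*}
\xi_t(z) := \frac{z-1}{z+1}e^{tz/2},
\end{equation*}
and multiplying $\xi_t$ by an exponential only changes $t$. Writing a negative power of $z$ as a Laplace integral therefore produces the required integral of moments at once. Apart from \eqref{Mom}, the proof uses only the formulas \eqref{Lag} and \eqref{ResMom} below.

The rest of the paper draws consequences and is not needed for that proof. We obtain closed formulas for all the alternating cumulants, where \cite{Dem17} gives a quadratic expression for the time derivative of the even ones and a recursion for the odd ones. In doing so we replace the Burgers equation and its characteristics by a compression argument, together with the description of the free Jacobi process found in \cite{DHH}. The last two sections treat the remaining expansions of \cite{Dem17} with the same residues. We begin by recalling the facts we use.

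\section{Reminder: residues and free probability theory}
\subsection{Residues}
We write $[w^n]F$ for the $n$-th Taylor coefficient of $F$ at the origin and $f\inv$ for a local compositional inverse, so that $f^{-n}$ always means $1/f^n$. Let $f$ and $G$ be holomorphic near $z_0$ and assume that $f$ has a simple zero there. Lagrange inversion formula (see e.g. \cite{Ges}) reads
\begin{equation}\label{Lag}
[w^n]\,G\bigl(f\inv(w)\bigr) = \frac{1}{n}\Res_{z=z_0} G'(z)f(z)^{-n}, \quad n \geq 1.
\end{equation}
The Laguerre polynomials are defined by
\begin{equation}\label{DefL}
L_m^{(\alpha)}(x) := \sum_{j=0}^m \binom{m+\alpha}{m-j}\frac{(-x)^j}{j!} = [v^m]\,(1+v)^{m+\alpha}e^{-xv}.
\end{equation}
The substitution $z = 1+2v$ turns $\xi_{2t}(z)^{-k}$ into $e^{-kt}v^{-k}(1+v)^ke^{-2ktv}$. Hence \eqref{Mom} says that
\begin{equation}\label{ResMom}
\Res_{z=1}\xi_{2t}(z)^{-k} = 2e^{-kt}L_{k-1}^{(1)}(2kt) = 2k\,\phi(u_{2t}^k), \quad k \geq 1, \ t \geq 0.
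\end{equation}
This contour integral is classical (see \cite{GM} and \cite{Dem16}, Section 4). By \eqref{Lag}, it is equivalent to the fact, due to Biane (\cite{Biane}), that the Herglotz transform
\begin{equation*}
H_t(y) := 1+2\sum_{k \geq 1}\phi(u_t^k)y^k
\end{equation*}
of $\nu_t$ coincides with $\xi_t\inv$ near $y=0$. Consequently, for $G$ holomorphic near $z=1$,
\begin{equation}\label{LagH}
[y^k]\,G(H_t(y)) = \frac{1}{k}\Res_{z=1}G'(z)\xi_t(z)^{-k}, \quad k \geq 1.
\end{equation}

\subsection{Free probability theory}
None of the following facts enters the proof of Theorem \ref{Main}. Denote by $\kappa_r$ the free cumulant functionals of $(\mathscr{A},\phi)$ (\cite{NS}, Lecture 11). Sorting the noncrossing partitions in the moment-cumulant formula by their first block gives
\begin{equation}\label{MC}
\phi(a_1\cdots a_m) = \sum_{r \geq 1}\ \sum_{1 = i_1 < \dots < i_r \leq m}\kappa_r(a_{i_1},\dots,a_{i_r})\prod_{j=1}^r\phi(a_{i_j+1}\cdots a_{i_{j+1}-1}),
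\end{equation}
where $i_{r+1} := m+1$. We call the products under $\phi$ on the right the \emph{gaps} of the block. Mixed cumulants of free families vanish. If $u$ is unitary, $m \geq 3$ and $a_1,\dots,a_m \in \{u,u^{\star}\}$ with $a_1 = u$, $a_m = u^{\star}$, then
\begin{equation}\label{KS}
\kappa_m(a_1,\dots,a_m) = -\sum_{j=1}^{m-1}\kappa_j(a_1,\dots,a_j)\,\kappa_{m-j}(a_{j+1},\dots,a_m).
\end{equation}
This is Lemma 3.4 in \cite{DGPN}, an instance of the product formula of Krawczyk and Speicher (\cite{KS}). We need it only for odd lengths.

Finally, enlarging $\mathscr{A}$ if necessary, let $p$ be a projection of trace $1/2$ which is free from $\{u_t,u_t^{\star}\}$. The free Jacobi process is $J_t := pu_tpu_t^{\star}p$, viewed in $(p\mathscr{A}p,2\phi)$. By \cite{DHH}, it has there the same distribution as
\begin{equation}\label{Jac}
\frac{2+u_{2t}+u_{2t}^{\star}}{4}
\end{equation}
has in $(\mathscr{A},\phi)$. We shall combine this with the Poisson formula
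\begin{equation}\label{Poi}
\phi\left[\bigl(1+y^2-y(u_{2t}+u_{2t}^{\star})\bigr)^{-1}\right] = \frac{H_{2t}(y)}{1-y^2}, \quad |y|<1.
\end{equation}

\section{Alternating star cumulants}
For $t \geq 0$, the characteristic map of \cite{DGPN} is
\begin{equation}\label{Chi}
\chi_t(z) := \frac{z^2(1-z^2)e^{tz}}{[(1+z)-(1-z)e^{tz}]^2} = -\frac{z^2\xi_{2t}(z)}{[1+\xi_{2t}(z)]^2}.
\end{equation}
It has a simple zero at $z=1$, and we write $\chi_t\inv(w) = 1+\sum_{n \geq 1}a_n(t)w^n$. Here is the main result of \cite{Dem17}.

\begin{thrm}\label{Main}
Let $n \geq 1$. There are polynomials $P_{k-1}^{(n)}$, $k \geq 1$, of degree $k-1$, such that for all $t \geq 0$,
\begin{equation}\label{An}
a_n(t) = 2\frac{(-1)^n}{n}\sum_{k=1}^n\binom{2n}{n-k}e^{-kt}P_{k-1}^{(n)}(t)
\end{equation}
and
\begin{equation}\label{Int}
\frac{e^{-kt}}{n}P_{k-1}^{(n)}(t) = 2\frac{k^{2n+1}}{(2n)!}\int_0^{\infty}x^{2n-1}\phi(u_{2(t+x)}^k)\,dx, \quad k \geq 1.
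\end{equation}
\end{thrm}

\begin{proof}
Set
\begin{equation}\label{DefP}
P_{k-1}^{(n)}(t) := \frac{e^{kt}}{2}\Res_{z=1}z^{-2n}\xi_{2t}(z)^{-k} = \frac{1}{2}\Res_{z=1}\frac{(z+1)^ke^{-kt(z-1)}}{z^{2n}(z-1)^k}.
\end{equation}
Exactly the first $k$ terms of the exponential series contribute, so this is a polynomial of degree $k-1$. By \eqref{Chi} and the binomial theorem,
\begin{equation}\label{Bin}
\chi_t(z)^{-n} = (-1)^n\sum_{k=-n}^n\binom{2n}{n-k}z^{-2n}\xi_{2t}(z)^{-k}.
\end{equation}
The terms with $k \leq 0$ are holomorphic at $z=1$, and $na_n(t) = \Res_{z=1}\chi_t(z)^{-n}$ by \eqref{Lag}. This proves \eqref{An}.

Next, for $m,k \geq 1$ and $\Re(z)>0$,
\begin{equation*}
z^{-m} = \frac{k^m}{(m-1)!}\int_0^{\infty}x^{m-1}e^{-kxz}\,dx, \qquad e^{-kxz}\xi_{2t}(z)^{-k} = \xi_{2(t+x)}(z)^{-k}.
\end{equation*}
Multiply the first identity by $\xi_{2t}(z)^{-k}$ and integrate over the circle $|z-1| = 1/2$. Fubini's theorem applies since $|e^{-kxz}| \leq e^{-kx/2}$ there, and \eqref{ResMom} at time $t+x$ gives
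\begin{equation}\label{Shift}
\Res_{z=1}z^{-m}\xi_{2t}(z)^{-k} = \frac{2k^{m+1}}{(m-1)!}\int_0^{\infty}x^{m-1}\phi(u_{2(t+x)}^k)\,dx.
\end{equation}
The case $m=2n$ is \eqref{Int}.
\end{proof}

\begin{remark}\label{Compare}
In \cite{Dem17} (we refer throughout to the arXiv version), the factor $k^{2n+1}$ of \eqref{Int} is printed as $kt^{2n}$, owing to a slip in the last change of variables. The correction is necessary: $a_1(t) = 1/\chi_t'(1) = -2e^{-t}$ forces $P_0^{(1)} = 1$, whereas the printed factor gives $t^2$.

Our polynomials are those of \cite{Dem17}. Indeed, for $G$ holomorphic near $z=1$, the substitution $z=1+2v$ and \eqref{DefL} give
\begin{equation}\label{ResG}
\Res_{z=1}G(z)\xi_{2t}(z)^{-k} = 2e^{-kt}\sum_{m=0}^{k-1}\frac{2^mG^{(m)}(1)}{m!}L_{k-1-m}^{(m+1)}(2kt).
\end{equation}
With $G(z) = z^{-2n}$ and $(a)_m := a(a+1)\cdots(a+m-1)$, we recover the sum by which they are defined there:
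\begin{equation*}
P_{k-1}^{(n)}(t) = \sum_{m=0}^{k-1}(-2)^m\frac{(2n)_m}{m!}L_{k-1-m}^{(m+1)}(2kt).
\end{equation*}

The use of Lagrange's formula, the factorization \eqref{Chi} and the binomial expansion come from \cite{Dem16} and \cite{Dem17}. A Gamma integral also occurs in \cite{Dem17}, where it is applied to $(2n)_m$ in the last sum. Applying it instead to $z^{-2n}$ under the residue is what removes the Laguerre series, its rearrangement and its resummation.
\end{remark}

We turn to the cumulants themselves. Let
\begin{equation*}
g_n(t) := \kappa_{2n}(u_t,u_t^{\star},\dots,u_t,u_t^{\star}), \qquad g(t,w) := \frac{1}{2}+\sum_{n \geq 1}g_n(t)w^n.
\end{equation*}
The following lemma takes the place of the Burgers equation. Its first assertion is a special case of the theory of Nica and Speicher on free compressions and $R$-diagonal elements (\cite{NS}, Lectures 14 and 15), and we prove it directly.

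\begin{lem}\label{Corner}
Let $t \geq 0$, $q := 1-p$ and
\begin{equation*}
N(s) := \frac{1}{2}+\sum_{n \geq 1}\phi\bigl[(u_tqu_t^{\star}p)^n\bigr]s^n.
\end{equation*}
Then $N(s) = g(t,sN(s)^2)$ near $s=0$. Moreover, if $s = -4y/(1-y)^2$ with $|y|$ small, then
\begin{equation}\label{Param}
N(s) = \frac{1-y}{2(1+y)}H_{2t}(y), \qquad sN(s)^2 = -\frac{y}{(1+y)^2}H_{2t}(y)^2.
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{MC} to the $4n$ letters of $(u_tqu_t^{\star}p)^n$. By freeness, only blocks made of letters $u_t,u_t^{\star}$ contribute. If two cyclically consecutive letters of the block are equal, then the gap between them begins with one of $p,q$ and ends with the other, so its trace is zero. Hence the block alternates and has an even length $2r$. Its gaps are alternately of the form $q(u_t^{\star}pu_tq)^j$ and $p(u_tqu_t^{\star}p)^j$, and both words have trace $[s^j]N$. The $2r$ exponents $j \geq 0$ are subject only to having sum $n-r$. Thus
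\begin{equation*}
[s^n]N = \sum_{r=1}^ng_r(t)\,[s^{n-r}]N^{2r}, \quad n \geq 1.
\end{equation*}
This is the first assertion for formal series. Since $sN(s)^2$ is holomorphic with a simple zero at the origin, $g(t,\cdot)$ converges near the origin.

Next, $pu_tqu_t^{\star}p = p-J_t$, so \eqref{Jac} shows that $2N(s)$ is the trace of the inverse of
\begin{equation*}
1-\frac{s}{4}(2-u_{2t}-u_{2t}^{\star}) = \frac{1+y^2-y(u_{2t}+u_{2t}^{\star})}{(1-y)^2}.
\end{equation*}
Now \eqref{Poi} gives \eqref{Param}.
\end{proof}

Taking $y = \xi_{2t}(z)$ in \eqref{Param}, we see that $sN(s)^2 = \chi_t(z)$. We thus recover the identity of \cite{DGPN}, Theorem 5.4:
\begin{equation}\label{Charac}
g(t,\chi_t(z))^2 = \frac{z^2}{4}\left[\frac{1-\xi_{2t}(z)}{1+\xi_{2t}(z)}\right]^2 = \chi_t(z)+\frac{z^2}{4}
\end{equation}
near $z=1$. The lemma also gives $g_n$ itself.

\begin{pro}\label{Even}
For $n \geq 1$ and $t \geq 0$,
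\begin{equation}\label{Gn}
g_n(t) = \frac{(-1)^{n-1}}{n}\binom{2n-2}{n-1}+(-1)^n\sum_{k=1}^n\binom{2n}{n-k}\frac{e^{-kt}}{k}P_{k-1}^{(n)}(t).
\end{equation}
Moreover, as in \cite{Dem17},
\begin{equation}\label{Der}
-\frac{g_n'(t)}{n} = \frac{1}{4}[w^n]\bigl(\chi_t\inv(w)\bigr)^2 = \frac{1}{4}\left[2a_n(t)+\sum_{m=1}^{n-1}a_m(t)a_{n-m}(t)\right].
\end{equation}
\end{pro}

\begin{proof}
We argue as for the usual expression of free cumulants in terms of moments (see e.g. \cite{Leh}). By Lemma \ref{Corner} and \eqref{Lag},
\begin{equation*}
g_n(t) = \frac{1}{n}[s^{n-1}]\frac{N'}{N^{2n}} = \frac{[s^n]N^{1-2n}}{1-2n} = \frac{1}{1-2n}\Res_{s=0}\frac{N}{(sN^2)^n}\frac{ds}{s}.
\end{equation*}
Substitute $s = -4y/(1-y)^2$, so that $ds/s = (1+y)\,dy/(y(1-y))$. Then \eqref{Param} gives
\begin{equation*}
g_n(t) = \frac{(-1)^{n-1}}{2(2n-1)}[y^n]\,(1+y)^{2n}H_{2t}(y)^{1-2n}.
\end{equation*}
The constant term of $H_{2t}^{1-2n}$ produces the first term of \eqref{Gn}. By \eqref{LagH} and \eqref{DefP}, its $k$-th coefficient is $2(1-2n)e^{-kt}P_{k-1}^{(n)}(t)/k$ for $k \geq 1$, which produces the sum.

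Finally, insert \eqref{DefP} in \eqref{Gn} and use $\partial_t\xi_{2t}(z)^{-k} = -kz\,\xi_{2t}(z)^{-k}$. With \eqref{Bin}, we get $g_n'(t) = -\frac{1}{2}\Res_{z=1}z\chi_t(z)^{-n}$. This is \eqref{Der}, by \eqref{Lag} with $G(z) = z^2$.
\end{proof}

For instance,
\begin{equation*}
g_2(t) = -1+4e^{-t}-(2t+3)e^{-2t}, \quad g_3(t) = 2-15e^{-t}+(12t+30)e^{-2t}-(6t^2+18t+17)e^{-3t}.
\end{equation*}
For odd lengths, set $h_n(t) := \kappa_{2n+1}(u_t,u_t^{\star},\dots,u_t^{\star},u_t)$, $n \geq 0$. The first identity below is Proposition 3.3 of \cite{Dem17}, and the second one solves it.

\begin{pro}\label{Odd}
For $n \geq 1$ and $t \geq 0$, we have $\sum_{j=0}^{n-1}h_j(t)h_{n-1-j}(t) = g_n'(t)/n$ and
\begin{equation*}
h_n(t) = \frac{(-1)^n}{2n+1}\sum_{k=0}^n\binom{2n+1}{n-k}e^{-(2k+1)t/2}\sum_{m=0}^k(-2)^m\frac{(2n)_m}{m!}L_{k-m}^{(m)}((2k+1)t).
\end{equation*}
\end{pro}

\begin{proof}
Let $h(w) := \sum_{n \geq 0}h_n(t)w^n$. By \eqref{Mom}, exchanging $u_t$ and $u_t^{\star}$ preserves star cumulants. So \eqref{KS} for alternating words of even length, together with $g_1+h_0^2 = 1$, reads $g(t,w)^2+wh(w)^2 = w+1/4$. In particular $h$ converges near the origin, since $h(0) = e^{-t/2} \neq 0$. By \eqref{Charac},
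\begin{equation}\label{Hsq}
wh(w)^2 = \frac{1-z^2}{4}, \quad w = \chi_t(z),
\end{equation}
and the first identity follows from \eqref{Der}.

Write $\xi = \xi_{2t}(z)$. From \eqref{Hsq}, \eqref{Chi} and the sign of $h(0)$, we get $h(w) = (1+z)(1+\xi)e^{-tz/2}/(2z)$. Differentiating \eqref{Hsq} then gives
\begin{equation*}
\bigl(h(w)+2wh'(w)\bigr)\frac{dw}{w} = -\frac{z\,dz}{2wh(w)} = \frac{(1+\xi)e^{-tz/2}}{z-1}\,dz.
\end{equation*}
Multiplying by $w^{-n}$ and taking residues, we obtain
\begin{equation*}
(2n+1)h_n(t) = (-1)^n\Res_{z=1}\frac{(1+\xi)^{2n+1}e^{-tz/2}}{z^{2n}(z-1)\xi^n} = (-1)^n\sum_{k=0}^n\binom{2n+1}{n-k}\Res_{z=1}\frac{e^{-tz/2}}{z^{2n}(z-1)\xi^k}.
\end{equation*}
With $z=1+2v$, the last residue is $e^{-(2k+1)t/2}[v^k]\,(1+2v)^{-2n}(1+v)^ke^{-(2k+1)tv}$, and \eqref{DefL} finishes the proof.
\end{proof}

\section{$R$- and $S$-transforms of the free Jacobi process}
Let $M_t(s) := 1+2\sum_{n \geq 1}\phi(J_t^n)s^n$, and let $R_t$ and $S_t$ be the $R$- and $S$-transforms of $J_t$ in $(p\mathscr{A}p,2\phi)$. They are determined by (\cite{NS}, Lectures 16 and 18)
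\begin{equation*}
\frac{w}{1+R_t(w)} = (sM_t)\inv(w) =: \sum_{n \geq 1}b_n(t)w^n, \qquad \frac{wS_t(w)}{1+w} = (M_t-1)\inv(w) =: \sum_{n \geq 1}c_n(t)w^n.
\end{equation*}

\begin{pro}\label{RS}
For $n \geq 1$ and $t \geq 0$, set $G_n(z) := [(1+z)(1+e^{-tz})]^{-n}$. Then
\begin{equation*}
b_n(t) = \frac{[y^{n-1}]\,(1-y)^{n+1}(1+y)^{n-3}H_{2t}(y)^{-n}}{n4^{n-1}}, \qquad c_n(t) = \frac{4}{n}[y^{n-1}]\,\frac{(1-y)^{n+1}}{(1+y)^3}G_n(H_{2t}(y)),
\end{equation*}
where
\begin{align*}
H_{2t}(y)^{-n} &= 1-\frac{2}{(n-1)!}\sum_{k \geq 1}k^{n+1}y^k\int_0^{\infty}x^n\phi(u_{2(t+x)}^k)\,dx, \\
G_n(H_{2t}(y)) &= G_n(1)+\sum_{k \geq 1}\frac{e^{-kt}y^k}{k}\sum_{m=1}^k\frac{2^mG_n^{(m)}(1)}{(m-1)!}L_{k-m}^{(m)}(2kt)
\end{align*}
near $y=0$.
\end{pro}

\begin{proof}
Put $s = 4y/(1+y)^2$, so that $ds = 4(1-y)(1+y)^{-3}dy$, and write $H = H_{2t}(y)$. By \eqref{Jac} and \eqref{Poi}, $M_t(s) = (1+y)H/(1-y)$. Since $H-1 = y(H+1)e^{-tH}$, it follows that
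\begin{equation*}
sM_t(s) = \frac{4yH}{1-y^2}, \qquad M_t(s)-1 = \frac{y(1+H)(1+e^{-tH})}{1-y}.
\end{equation*}
Insert these in $nb_n(t) = \Res_{s=0}(sM_t)^{-n}ds$ and $nc_n(t) = \Res_{s=0}(M_t-1)^{-n}ds$ to get the first two formulas. The two expansions follow from \eqref{LagH}, combined with \eqref{Shift} and \eqref{ResG} respectively.
\end{proof}

\begin{remark}
These formulas replace those of Propositions 4.1 and 5.2 in \cite{Dem17}; they do not reproduce the printed ones, which need corrections. For instance, the printed formula for $b_n$ has the constant term $0$ when $n=2$, while $b_2(t) = -2\phi(J_t) = -(1+e^{-t})/2$.
\end{remark}

\section{Schur function of $\nu_t$ and its first iterate}
The Schur function $f_0$ of $\nu_t$ and its first iterate $f_1$ are defined by (\cite{Sim})
\begin{equation*}
yf_0(y) = \frac{H_t(y)-1}{H_t(y)+1}, \qquad yf_1(y) = \frac{f_0(y)-\gamma}{1-\overline{\gamma}f_0(y)}, \quad \gamma := f_0(0).
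\end{equation*}
For $t>0$, both are holomorphic and bounded by one in the open unit disc. The following is Proposition 6.1 of \cite{Dem17}.

\begin{pro}
For $t>0$ and $|y|<1$,
\begin{align*}
f_0(y) &= e^{-t/2}-te^{-t/2}\sum_{j \geq 1}\frac{e^{-jt/2}}{j}L_{j-1}^{(1)}((j+1)t)y^j, \\
f_1(y) &= -t(1-e^{-t})\sum_{j \geq 0}\frac{e^{-jt/2}}{j+1}\left[\sum_{k \geq 1}ke^{-kt}L_j^{(1)}((j+k+1)t)\right]y^j.
\end{align*}
\end{pro}

\begin{proof}
From $\xi_t(H_t(y)) = y$, we get $f_0 = e^{-tH_t/2}$ and $\gamma = e^{-t/2}$. For $j,k \geq 1$, a shift of time gives $e^{-ktz/2}\xi_t(z)^{-j} = \xi_{t+kt/j}(z)^{-j}$. Hence, by \eqref{LagH} and \eqref{ResMom},
\begin{equation*}
[y^j]f_0^k = -kt\,\phi(u_{t+kt/j}^j) = -\frac{kt}{j}e^{-(j+k)t/2}L_{j-1}^{(1)}((j+k)t).
\end{equation*}
The case $k=1$ is the first expansion. The second one follows by taking the coefficient of $y^{j+1}$ in
\begin{equation*}
yf_1(y) = -\gamma+(1-\gamma^2)\sum_{k \geq 1}\gamma^{k-1}f_0(y)^k,
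\end{equation*}
a series which converges uniformly in the disc.
\end{proof}

\end{document}
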